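\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\qm}{q_{\max}}

\title{Priority Transparency and Efficient Search\\ in School Choice with Many Schools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When students must pay to learn their own preferences, hiding priorities can raise welfare in markets with a few schools. We show that this case for opacity disappears when there are many large schools and students investigate them one by one. We study random serial dictatorship with students who share a prior and whose values are bounded above and independent across students and schools. Each school may have its own value distribution and its own finite set of costly tests. If lottery numbers are disclosed, every equilibrium is nearly first-best, net of search costs. With $m$ schools, $q$ seats per school, $mq$ students, and test costs bounded away from zero, the loss per student is $O(1/m+\sqrt{(\log q)/q})$. Up to the logarithm, no disclosure policy guarantees a better rate in $q$. Conversely, if search is costly and worthwhile and school qualities are spread out, every symmetric equilibrium of an anonymous policy with $K$ messages loses at least a constant times $1/K$ in large markets. The guarantee for transparency tolerates mistakes by other students and also holds under immediate acceptance and with capped lists.
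\end{abstract}

\section{Introduction}

A centralized match can use only the preferences that families have worked out. Working them out takes effort, and that effort is lost if it goes to a school that fills before the family's turn. A school district controls an important input to this decision: how much a student knows about her priority when she starts to search. Some systems release lottery numbers or exact ranks, some report broad bands, and some report nothing.

Artemov and Pan (2026) ask which practice is best and obtain two answers. In their two-school model, a student who learns her preferences may give up a seat at the popular school, which benefits those behind her. Pooling priorities can induce more of this learning, so partial disclosure can beat full disclosure. In their experiment full disclosure does best, a reversal they attribute to strategic mistakes. They recommend transparency, and they suggest that the case for it may be stronger in real markets, where it also tells students \emph{which} schools to investigate. That channel is outside their model. Nor is it clear that adding schools should help: Noda (2022) shows that disclosing choice sets can be inefficient when there are several objects. It has therefore been unclear whether transparency is good design or only a concession to bounded rationality.

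We show that, with many schools and targeted search, it is close to the best that can be done by any means. In our model $n$ students are assigned to $m$ schools by random serial dictatorship. Students share a prior, values are at most one, and values are independent across students and schools. Before submitting a list, a student may run costly tests on any schools, in any adaptive order. She may also list schools she has not tested. The benchmark is a planner who directs every student's search, sees every result, and only then assigns seats.

Our main result, Theorem~\ref{thm:known}, bounds the distance to this benchmark in a finite market. If capacities are known and each student is told her lottery number, the loss per student in \emph{every} equilibrium is at most
\[
\frac{1-p}{p}\cdot\frac{\qm}{n}+\sqrt{\frac mn}\left(1+\sqrt{\tfrac12\ln\frac nm}\right).
\]
Here $\qm$ is the largest capacity and $p$ is a lower bound on the probability that an efficient investigation of a school ends in accepting it. One can always take $p$ to be the cost of the cheapest test, if that is positive. The bound vanishes when no school has a large share of the market and the average school has many applicants. The schools need not resemble one another, and the district need not know anything about values or costs.

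Two observations drive the result. First, a seat cannot produce more net value than an index of its school, whoever organizes the search. Among many schools, the best one still open usually has several close substitutes in terms of this index. A student who rejects one school then takes a seat of nearly the same social value, and the learning externality nearly cancels. Second, whatever other students do, the total variance of the numbers of empty seats is at most $n$. A lottery number therefore identifies, for practical purposes, the schools worth investigating.

Theorem~\ref{thm:compare} gives a converse. Suppose that search is costly and worthwhile and that the schools' indices are spread out. In a symmetric equilibrium of an anonymous policy with $K$ messages, students with the same message have the same payoff, but they fill schools of different quality. The difference is dissipated in investigations of schools that turn out to be full. In large markets the loss is at least a constant times $1/K$, and $K$ equal bands lose at most $1/K$. Full disclosure thus strictly outperforms every fixed number of bands, without any appeal to mistakes.

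The guarantee also speaks to the behavioral concerns raised by the experiment. It holds for each optimizing student regardless of whether others optimize, so mistakes enter the welfare bound only through their cost to those who make them. A slightly weaker guarantee requires no probabilistic reasoning, only a correct safe/unsafe flag for each school. Finally, we show that neither term of the bound can be dropped under any disclosure policy, and we identify the large-market outcome when there are finitely many types of students with different priors.

\subsection{Related Literature}

One strand of work studies the externalities of learning in assignment. Artemov (2021) shows that students can acquire too little information. Maxey (2024) finds search externalities when preferences have a common component. Noda (2022) and Artemov and Pan (2026) show that withholding information can improve incentives to learn. Our result does not conflict with their examples. It bounds the gain from \emph{any} correction of these externalities when search is school-specific and schools are numerous. Bade (2015) establishes the Pareto optimality of serial dictatorship with endogenous information, whereas our criterion is total welfare.

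A second strand asks how students can avoid investigating schools they cannot attend. Immorlica, Leshno, Lo, and Lucier (2020) study outcomes in which each student searches as if she knew her feasible set, and show how cutoffs can approximately implement them. Hakimov, K\"ubler, and Pan (2023) show that sequential admissions improve on direct ones by guiding search. These are the closest precedents for the role of transparency here. Their benchmarks make search optimal for the individual student. Ours is the social optimum, and we allow the number of schools to grow with the market. Naghizadeh and Wang (2026) study lottery disclosure with short lists and known values, and find that it can hurt when preference intensities differ. Our first-best comparison excludes such differences in how students trade off schools.

Our methods draw on several sources. The index extends that of Weitzman (1979) in the manner of Whittle (1980), and Lemma~\ref{lm:upper} adapts the accounting of Kleinberg, Waggoner, and Weyl (2016). They show that a descending price coordinates search and discuss informally what sequencing might do for serial dictatorship. In our setting a lottery number does this work, without money and in a single round. Che and Tercieux (2018) show that efficient mechanisms approach the utilitarian bound in large random markets where preferences are known. Counting the seats that predecessors can have taken is a familiar way to bound a dictator's payoff (Bhalgat, Chakrabarty, and Khanna, 2011). The one-seat perturbation argument in Lemma~\ref{lm:variance} is standard for greedy matching (Karp, Vazirani, and Vazirani, 1990), and Vijaykumar (2021) studies the concentration of cutoffs under serial dictatorship.

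\section{Setup and Disclosure Policies}

\subsection{Setup}

There are $n$ students, indexed by $i$, and $m$ schools, indexed by $j$. The capacities $\tilde q_j$ are independent nonnegative integer random variables with means $q_j$ and finite variances. Known capacities are a special case. Let
\[
\qm=\max_j q_j,\qquad V=n+\sum_j\Var(\tilde q_j),\qquad \nu=\frac{\sqrt{mV}}{n}.
\]
With known capacities, $\nu=\sqrt{m/n}$.

Student $i$'s value for school $j$ is an integrable random variable $v_{ij}\le1$. Being unassigned is worth zero. For each pair $(i,j)$ there is a finite, possibly empty, set of \emph{tests}. A test has a nonnegative cost and finitely many possible results, and it can be run once. We call $v_{ij}$, together with the results of all these tests, the \emph{block} of $(i,j)$. The distribution within a block is arbitrary, but different blocks are independent. This covers a single inspection that reveals a value, as well as noisy, optional, and multi-stage investigation.

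Each student draws a lottery number $s_i$ uniformly from $[0,1]$, and lower numbers have higher priority. Lottery numbers, capacities, and blocks are mutually independent. The timing is as follows.
\begin{description}
\item[Step 1:] The district sends each student a private message.
\item[Step 2:] Each student runs tests on her own blocks, choosing each test in light of her earlier results. She then submits a ranked list of any subset of the schools.
\item[Step 3:] In lottery order, each student receives the first school on her list that has an empty seat, if there is one.
\end{description}
A student's payoff is the value of her assignment less the cost of her tests. We write $U_i$ for its expectation and $W=\frac1n\sum_iU_i$ for welfare.

Her \emph{menu} is the set of schools with an empty seat at her turn. Given her message, her \emph{risk} at school $j$ is the probability $b_j$ that $j$ is not on the menu. Thus $1-b_j$ is her admission chance.

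\subsection{Disclosure Policies}

A \emph{disclosure policy} is any joint distribution of messages conditional on lottery numbers and capacities. Messages carry no information about blocks. A student's menu is therefore independent of her own blocks and her own randomization, given her message.

We use the policy names of Artemov and Pan (2026). Under \textit{Known}, student $i$ is told $s_i$. Under \textit{Coarse}, $[0,1]$ is partitioned into finitely many intervals, called bands, and she is told her band. \textit{Unknown} is the case of a single band. A policy is \emph{anonymous} if it is invariant to relabeling the students.

The \emph{regret} $\eta_i$ of student $i$ in a strategy profile is her gain from switching to a best response. An equilibrium is a profile with no regret. Under the three named policies, types are independent and each type has finitely many pure plans of action, so an equilibrium exists (Milgrom and Weber, 1985).

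\subsection{The First-Best and School Indices}

A \emph{plan} is a procedure by which a planner observes lottery numbers and capacities, runs tests on any blocks in any adaptive order, and then chooses a feasible assignment. Students bear the costs of their tests. The \emph{first-best} $W^*$ is the supremum of welfare over plans. Every strategy profile under every disclosure policy can be carried out as a plan.

A \emph{routine} for $(i,j)$ is a deterministic adaptive rule that runs tests on that block alone and ends by accepting or rejecting the school. Let $P$ be its probability of acceptance, $C$ its expected cost, and $G=\E[v_{ij}\mathbf 1\{\text{accept}\}]$. The \emph{index} of school $j$ for student $i$ is the largest net value per acceptance:
\[
\sigma_{ij}=\max_{\text{routines with }P>0}\frac{G-C}{P}\ \le\ 1 .
\]
Every routine, including one with $P=0$, satisfies
\begin{equation}\label{eq:index}
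G-C\le\sigma_{ij}P .
\end{equation}

For each pair with $\sigma_{ij}>0$, fix a maximizing routine and call it the \emph{reference routine}. Let $p\in(0,1]$ be a lower bound on the acceptance probabilities of these routines. If every test costs at least $c\in(0,1]$, we may take $p=c$. Indeed, a reference routine either runs no test and has $P=1$, or has $P\ge G>C\ge c$.

Let $Q_i(r)=\sum_{j:\sigma_{ij}>r}q_j$. The average index of student $i$'s best $n$ seats is
\begin{equation}\label{eq:Phi}
\Phi_i=\max\Big\{\sum_j\sigma_{ij}z_j:\ 0\le z_j\le \frac{q_j}n,\ \sum_jz_j\le1\Big\}
=\int_0^1\min\Big\{1,\frac{Q_i(r)}n\Big\}\,dr .
\end{equation}
The second equality follows by filling the seats with positive index in descending order. Let $\Phi=\frac1n\sum_i\Phi_i$.

We call the market \emph{aligned} if one of the following holds:
\begin{enumerate}
\item[(a)] $\sigma_{ij}$ does not depend on $i$;
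\item[(b)] $\sigma_{ij}=\alpha_i+\beta_j\ge0$ for all $i,j$, and $\sum_jq_j\ge n$.
\end{enumerate}
Case (a) holds when students are \emph{ex ante identical}, meaning that block distributions and test costs depend only on the school. Case (b) allows unequal learning costs. Indices are additive, for instance, if $v_{ij}$ is a public quality $\mu_j$ plus a fit term whose distribution and tests depend only on the student.

\paragraph{Example.} There are $q$ seats per school and $n=mq$ students. The value $v_{ij}$ is $j/(2m)$ or $j/(2m)+1/2$ with equal probability, and a test costing $1/16$ reveals it. The reference routine runs the test and accepts only the high value. Hence $\sigma_{ij}=j/(2m)+3/8$ and $p=1/2$, and $\Phi\to5/8$ as $m\to\infty$.

\section{Theoretical Analysis}

\subsection{Preliminaries}

The first lemma bounds what any organization of search can achieve.

\begin{lm}\label{lm:upper}
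If a plan assigns $i$ to $j$ with probability $x_{ij}$, then $U_i\le\sum_j\sigma_{ij}x_{ij}$. The same inequality holds conditional on $s_i$. In an aligned market, $W^*\le\Phi$.
\end{lm}

\begin{proof}
Fix $(i,j)$, and condition on the lottery numbers, the capacities, the planner's randomization, and all other blocks. The block of $(i,j)$ keeps its original distribution. The tests run on it, and the decision whether to assign $i$ to $j$, now depend only on the results observed in that block. They therefore form a routine. Apply \eqref{eq:index}, take expectations, and sum over $j$. This proves the first two claims.

Feasibility gives $\sum_jx_{ij}\le1$ and $\sum_ix_{ij}\le q_j$, so $z_j=\frac1n\sum_ix_{ij}$ is feasible in \eqref{eq:Phi}. In case (a), $W\le\sum_j\sigma_{1j}z_j\le\Phi$. In case (b), first raise the entries of $x$ until every row sums to one, keeping the column constraints. This is possible because $\sum_jq_j\ge n$, and it does not lower $\sum_{i,j}\sigma_{ij}x_{ij}$. With $z$ computed from the new $x$,
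\[
W\le\frac1n\sum_i\alpha_i+\sum_j\beta_jz_j=\frac1n\sum_i\sum_j\sigma_{ij}z_j\le\Phi.\qedhere
\]
\end{proof}

A student's optimal search is complicated, and we never characterize it. We only need one strategy that is available to her. When the student is fixed, we drop the subscript $i$.

\begin{lm}\label{lm:search}
Fix a student and a message, with risks $b_j$. Let $y_1,\dots,y_m$ be numbers such that $y_j\le\sigma_j-b_j$ whenever $y_j>0$, and let $M(r)=\#\{j:y_j>r\}$. Suppose she runs the reference routines of the schools with $y_j>0$ in descending order of $y_j$, stops at the first acceptance, and lists only that school. Her expected payoff is at least
\[
\int_0^1\big(1-(1-p)^{M(r)}\big)\,dr .
\]
\end{lm}

\begin{proof}
The event that she reaches school $j$, the block of $j$, and her menu are independent. Conditional on reaching $j$, its routine therefore contributes
\[
(1-b_j)G_j-C_j=P_j\sigma_j-b_jG_j\ge P_j(\sigma_j-b_j)\ge P_jy_j,
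\]
where we used $G_j\le P_j$. Her payoff is thus at least the expected $y$-value of the school she accepts, counted as zero if she accepts none. This value exceeds $r\ge0$ unless the first $M(r)$ routines all reject, which has probability at most $(1-p)^{M(r)}$. Integrate over $r$.
\end{proof}

The third lemma shows that the market is predictable however students behave. Fix student $i$. Let $R_j(s)$ be the number of empty seats at $j$ after all \emph{other} students with lottery numbers below $s$ have been processed. Write
\[
\rho_j(s)=\E R_j(s),\qquad b_j(s)=\Pr(R_j(s)=0).
\]
The function $b_j$ is nondecreasing. Under \textit{Known}, $b_j(s_i)$ is her risk.

\begin{lm}\label{lm:variance}
Removing a student from serial dictatorship weakly increases the number of empty seats at every school. Moreover, under \textit{Known} or \textit{Coarse}, for every strategy profile and every $s$,
\begin{equation}\label{eq:var}
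\sum_jb_j(s)\rho_j(s)^2\le\sum_j\Var(R_j(s))\le V .
\end{equation}
\end{lm}

\begin{proof}
Let $\mathcal U$ consist of the zero vector and the unit vectors $e_1,\dots,e_m$. Consider two runs with vectors of empty seats $R+e_j$ and $R$, and process the same list in both. The student makes the same choice in both runs unless $R_j=0$ and she takes $j$ in the first. In that case the first run moves to $R$, and the second moves to $R$ or to some $R-e_{j'}$. So a difference in $\mathcal U$ stays in $\mathcal U$.

Removing a student creates a difference in $\mathcal U$ at her turn, and hence at all later times. This proves the first claim. It also shows that replacing one student's lottery number and list changes $R(s)$ by a difference of two elements of $\mathcal U$, whose squared Euclidean norm is at most $2$. Likewise, changing one capacity by $d$ changes $R(s)$ by a vector of squared norm at most $d^2$.

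Under these policies, the students' pairs (lottery number, list) and the capacities are mutually independent. We use the Efron--Stein inequality (Efron and Stein, 1981; Steele, 1986): if $f$ is a square-integrable function of independent inputs and $f^{(k)}$ is its value when input $k$ is independently resampled, then $\Var f\le\frac12\sum_k\E(f-f^{(k)})^2$. Applying it to each $R_j(s)$ and summing over $j$ gives
\[
\sum_j\Var(R_j(s))\le(n-1)+\sum_j\Var(\tilde q_j)\le V.
\]
Finally, $R_j(s)$ is $\rho_j(s)$ below its mean with probability $b_j(s)$, so $\Var(R_j(s))\ge b_j(s)\rho_j(s)^2$.
\end{proof}

\subsection{Known Priorities}

We now prove the main result. The same argument covers bands, so we include them in the statement.

\begin{thm}\label{thm:known}
Suppose $\nu<1$, and let
\[
\varepsilon=\frac{1-p}{p}\cdot\frac{\qm}{n}+\nu\Big(1+\sqrt{\ln(1/\nu)}\Big).
\]
Consider \textit{Known}, with $w=0$, or \textit{Coarse} with bands of width at most $w$. In every strategy profile, every student satisfies
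\begin{equation}\label{eq:guarantee}
U_i\ge\Phi_i-\varepsilon-w-\eta_i .
\end{equation}
If the market is aligned, it follows that
\[
W\ge W^*-\varepsilon-w-\frac1n\sum_i\eta_i .
\]
In particular, in an aligned market every equilibrium under \textit{Known} is within $\varepsilon$ of the first-best.
\end{thm}

\begin{proof}
Fix student $i$ and the strategies of the others. Define
\[
M(s,r)=\#\{j:\sigma_j-b_j(s)>r\},\qquad g(s)=\int_0^1\big(1-(1-p)^{M(s,r)}\big)\,dr .
\]
The function $g$ is nonincreasing and takes values in $[0,1]$.

\emph{Step 1: a best response earns at least $\int g-w$.} Let $\bar s\le s_i+w$ be the right endpoint of the student's band, with $\bar s=s_i$ under \textit{Known}. Her risks are at most $b_j(\bar s)$. By Lemma~\ref{lm:search} with $y_j=\sigma_j-b_j(\bar s)$, she can secure $g(\bar s)$. Hence
\begin{equation}\label{eq:step1}
U_i+\eta_i\ge\int_w^1g(s)\,ds\ge\int_0^1g(s)\,ds-w .
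\end{equation}

\emph{Step 2: many empty seats imply many attractive schools.} Fix $\delta\in(0,1)$ and $r\in[0,1]$, and let $A=\{j:\sigma_j>r+\delta\}$. In expectation, at most $ns$ other students have numbers below $s$. Each takes at most one seat, so
\[
\sum_{j\in A}\rho_j(s)\ge Q(r+\delta)-ns .
\]
The schools in $A$ that are counted by $M(s,r)$ contribute at most $\qm$ each to this sum. Every other school in $A$ has $b_j(s)\ge\sigma_j-r>0$. By the Cauchy--Schwarz inequality and \eqref{eq:var}, these other schools contribute at most
\[
D(r):=\Big(V\sum_{j\in A}\frac1{\sigma_j-r}\Big)^{1/2}
\]
in total. Therefore, for every $s$,
\begin{equation}\label{eq:count}
\qm M(s,r)\ge Q(r+\delta)-D(r)-ns .
\end{equation}

\emph{Step 3: averaging over lottery numbers.} Let $\ell\ge1$ be an integer. By \eqref{eq:count}, $M(s,r)\ge\ell$ whenever $ns<Q(r+\delta)-D(r)-(\ell-1)\qm$. The set of $s\in[0,1]$ with $M(s,r)\ge\ell$ thus has measure at least
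\[
\min\Big\{1,\frac{Q(r+\delta)}n\Big\}-\frac{D(r)+(\ell-1)\qm}{n}.
\]
Now $1-(1-p)^M=\sum_{\ell\ge1}p(1-p)^{\ell-1}\mathbf 1\{M\ge\ell\}$. These weights sum to one and give $\ell-1$ the mean $(1-p)/p$. Averaging over $\ell$, integrating over $r$, and using \eqref{eq:Phi} yields
\begin{equation}\label{eq:average}
\int_0^1g(s)\,ds\ge\Phi_i-\delta-\frac{1-p}{p}\cdot\frac{\qm}{n}-\frac1n\int_0^1D(r)\,dr .
\end{equation}

\emph{Step 4: the cost of risk.} School $j$ appears in $D(r)$ only when $\sigma_j-r\in(\delta,1]$. By Jensen's inequality,
\[
\int_0^1D(r)\,dr\le\Big(Vm\int_\delta^1\frac{dx}x\Big)^{1/2}=n\nu\sqrt{\ln(1/\delta)} .
\]
Set $\delta=\nu$ and combine \eqref{eq:step1} with \eqref{eq:average} to obtain \eqref{eq:guarantee}. Averaging over students and applying Lemma~\ref{lm:upper} gives the remaining claims.
\end{proof}

The first term of $\varepsilon$ is what remains of the learning externality. A student rejects at most $(1-p)/p$ schools on average before accepting one. At worst she falls that many schools down the index order, and the sum of these falls over all students telescopes. The second term is the cost of searching before one's menu is known. With $q$ seats per school and $n=mq$,
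\[
\varepsilon=\frac{1-p}{pm}+\frac{1+\sqrt{\frac12\ln q}}{\sqrt q}.
\]
In the experimental market of Artemov and Pan (2026), one school can seat every student, so $\qm/n=1$ and the bound leaves room for the gains from pooling that they find.

The proof uses only lists of length one for the deviating student. Theorem~\ref{thm:known} therefore holds with any positive cap on list length. It also holds under immediate acceptance with the same lottery. There, a student who lists one school is admitted exactly when she would be admitted under serial dictatorship with everyone's list cut to its first entry. Lemma~\ref{lm:variance} applies to these cut lists, and Lemma~\ref{lm:upper} applies to any assignment rule.

Artemov and Pan also find that subjects use stated admission chances poorly. The next result shows that students can do well without using probabilities at all.

\begin{prop}\label{prop:flags}
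Suppose $\nu<1$, and fix any strategies of the other students under \textit{Known}. Flag school $j$ as safe for student $i$ if $b_j(s_i)\le\theta$, where $\theta=\nu^{2/3}$. Suppose she runs the reference routines of the safe schools with index above $\theta$, in descending order of index, and lists only the first school she accepts. Then
\[
U_i\ge\Phi_i-\frac{1-p}{p}\cdot\frac{\qm}{n}-2\nu^{2/3}.
\]
\end{prop}

\begin{proof}
Apply Lemma~\ref{lm:search} with $y_j=\sigma_j-\theta$ for safe schools and $y_j=0$ for the rest. Then $M(s,r)$ counts the safe schools with $\sigma_j>r+\theta$. By \eqref{eq:var} and the Cauchy--Schwarz inequality, for any threshold $\theta>0$,
\begin{equation}\label{eq:unsafe}
\sum_{j:\,b_j(s)>\theta}\rho_j(s)\le\sqrt{mV/\theta}=n\nu/\sqrt\theta .
\end{equation}
So \eqref{eq:count} holds with $\delta=\theta$ and $D(r)=n\nu/\sqrt\theta$. Step 3 above gives \eqref{eq:average}, and $\theta+\nu/\sqrt\theta=2\nu^{2/3}$.
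\end{proof}

\subsection{Coarse and Unknown Priorities}

Theorem~\ref{thm:known} allows bands to lose as much as their width. We now show that a loss of this order is unavoidable. In this subsection students are ex ante identical, and for some $\kappa\in(0,1]$,
\begin{equation}\label{eq:star}
\text{every test costs at least $\kappa$, and }\ \sigma_j\ge\E v_{ij}+\kappa\ \text{ for every school $j$.}\tag{$\star$}
\end{equation}
The second part says that investigating a school is better than accepting it unseen. The example satisfies \eqref{eq:star} with $\kappa=1/16$.

Under this condition, a seat obtained at some risk produces less than its index.

\begin{lm}\label{lm:waste}
Assume \eqref{eq:star}. Fix any policy, strategy profile, student, and message. If her risks are $b_j$ and she is assigned to $j$ with probability $x_j$, her expected payoff is at most $\sum_jx_j(\sigma_j-\kappa b_j)$.
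\end{lm}

\begin{proof}
We bound the contribution of each school $j$. If $b_j=1$, then $x_j=0$ and the contribution is nonpositive. Otherwise let $a=1-b_j$. Every routine for $j$ satisfies
\begin{equation}\label{eq:waste}
G-C/a\le(\sigma_j-\kappa b_j)P .
\end{equation}
This is clear if $P=0$. If the routine accepts without testing, it follows from $\E v_{ij}\le\sigma_j-\kappa$. If the routine runs a test, then $C\ge\kappa\ge\kappa P$, so $C/a\ge C+\kappa b_jP$, and \eqref{eq:index} applies.

Condition on the student's other blocks and on her randomization. Her testing of $j$ is then a fixed rule, with expected cost $C$, that does not depend on her menu. For each menu $S$ containing $j$, this rule becomes a routine if we define acceptance to mean that she would be assigned to $j$ from $S$. Multiply \eqref{eq:waste} for this routine by the probability of $S$, and sum over the menus containing $j$. These probabilities sum to $a$, and the menu is independent of her blocks. The left side is therefore her expected value from $j$ less $C$. The right side is $\sigma_j-\kappa b_j$ times the probability that she is assigned to $j$. Take expectations and sum over $j$.
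\end{proof}

Let $Y\in[0,1]$ be the index of a seat drawn uniformly from the best $n$ seats, so that $\Pr(Y>r)=\min\{1,Q(r)/n\}$ for $r\ge0$ and $\E Y=\Phi$. Define
\[
d_K=\inf_{|Z|\le K}\E\operatorname{dist}(Y,Z),
\]
where $Z$ ranges over nonempty sets of real numbers. This measures how poorly $K$ numbers describe the quality of the seats.

\begin{prop}\label{prop:coarse}
Suppose students are ex ante identical and \eqref{eq:star} holds. Consider any policy and any equilibrium in which the risk vector $(b_1,\dots,b_m)$ takes at most $K$ values across students and messages. Then, for every integer $L\ge1$,
\[
\Phi-W\ge\frac\kappa2\Big(d_K-\frac{2KL\qm}{n}-(1-p)^L\Big).
\]
\end{prop}

The hypothesis holds in every symmetric equilibrium of an anonymous policy with at most $K$ messages, because a student's risks then depend only on her message.

\begin{proof}
For a risk vector $b$, let $y(b)$ be the $L$-th largest of the numbers $(\sigma_j-b_j)^+$, or zero if $L>m$. By Lemma~\ref{lm:search}, a student with these risks can secure $y(b)-(1-p)^L$. Call school $j$ \emph{exceptional} if $\sigma_j-b_j>y(b)$ for one of the $K$ risk vectors. There are at most $KL$ exceptional schools.

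Draw a student uniformly at random. Let $X$ be the index of her assigned school and $B$ her risk at that school, both zero if she is unassigned. Let $y$ be the value of $y(b)$ at her risk vector. Equilibrium and Lemma~\ref{lm:waste} give
\begin{equation}\label{eq:sandwich}
\E y-(1-p)^L\le W\le\E X-\kappa\E B .
\end{equation}
We have $(X-y)^+\le B$ unless her school is exceptional. That event has probability at most $KL\qm/n$, and $(X-y)^+\le1$ always. Since \eqref{eq:sandwich} implies $\E(y-X)\le(1-p)^L$,
\[
\E|X-y|=2\E(X-y)^++\E(y-X)\le2\E B+\frac{2KL\qm}{n}+(1-p)^L .
\]

Capacity constraints imply $\Pr(X>r)\le\Pr(Y>r)$ for all $r$. We can therefore couple $Y$ with $(X,y)$ so that $Y\ge X$, and then $\E|Y-X|=\Phi-\E X$. Because $y$ takes at most $K$ values,
\[
d_K\le\E|Y-y|\le(\Phi-\E X)+2\E B+\frac{2KL\qm}{n}+(1-p)^L .
\]
Finally, \eqref{eq:sandwich} and $\Phi\ge\E X$ give
\[
\Phi-W\ge(\Phi-\E X)+\kappa\E B\ge\frac\kappa2\big[(\Phi-\E X)+2\E B\big].
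\]
The last two displays prove the claim.
\end{proof}

\subsection{Welfare Comparison}

We can now rank the policies in large markets.

\begin{thm}\label{thm:compare}
Consider a sequence of markets with ex ante identical students in which \eqref{eq:star} holds for a fixed $\kappa$, $\qm/n\to0$, and $\nu\to0$. Suppose $Y$ converges in distribution to a law with density at most $\lambda$. Fix $K\ge1$.
\begin{enumerate}
\item[(i)] Under \textit{Known}, $W^*-W\to0$ along every sequence of equilibria.
\item[(ii)] With $K$ equal bands, $\limsup\,(W^*-W)\le1/K$ along every sequence of equilibria.
\item[(iii)] Under any anonymous policies with at most $K$ messages, along every sequence of symmetric equilibria,
\[
\liminf\,(W^*-W)\ge\frac{\kappa}{8\lambda K}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Under \eqref{eq:star} we may take $p=\kappa$, so $\varepsilon\to0$. Parts (i) and (ii) follow from Theorem~\ref{thm:known}. Applying \eqref{eq:guarantee} to an equilibrium under \textit{Known} also shows that $W^*\ge\Phi-\varepsilon$.

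For (iii), let $Y_\infty$ have the limit law. For any set $Z$ of at most $K$ points, $\Pr(\operatorname{dist}(Y_\infty,Z)\le x)\le2K\lambda x$. Hence
\[
\E\operatorname{dist}(Y_\infty,Z)\ge\int_0^{1/(2K\lambda)}(1-2K\lambda x)\,dx=\frac1{4K\lambda}.
\]
The variables lie in $[0,1]$, so they can be coupled with $\E|Y-Y_\infty|\to0$. Thus $\liminf d_K\ge1/(4K\lambda)$. Apply Proposition~\ref{prop:coarse}, first taking the limit along the sequence and then letting $L\to\infty$.
\end{proof}

The intuition is that pooling equalizes payoffs but leaves schools unequal. If the better schools within a band's reach were safe, everyone in the band would search among them. Their risks must rise until they are no more attractive than the others, and by Lemma~\ref{lm:waste} that risk uses up surplus. A disclosed lottery number rations the same seats before the search costs are paid.

In the example, let $m$ and $q$ grow at any rates. Welfare under \textit{Known} converges to the first-best value $5/8$. In symmetric equilibria, the limiting loss from $K$ equal bands lies between $1/(256K)$ and $1/K$.

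\section{Scope of the Guarantee}

\subsection{Both Terms Are Needed}

One might hope to remove one of the terms of $\varepsilon$ with a more elaborate policy, such as correlated private recommendations. This is not possible. In the worst case, \textit{Known} has the best order of loss in each term, up to the logarithmic factor.

\begin{prop}\label{prop:sharp}
There are markets with ex ante identical students and $q$ seats at every school that have the following properties.
\begin{enumerate}
\item[(i)] For all $m,q\ge1$, there is a market with $n=mq$, $p=1/2$, and tests costing $1/8$, in which every strategy profile under every policy satisfies
\[
W^*-W\ge\frac1{28\sqrt q}-\frac1m .
\]
\item[(ii)] For all $m\ge2$, $q\ge8$, and $n\ge6mq$, there is a market with $p=1/m$ in which every equilibrium under every policy satisfies
\[
W^*-W\ge\frac{q}{16pn}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
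(i) Let each value be $1$ or $0$ with equal probability, revealed by a test costing $1/8$. Every index is $3/4$ and $p=1/2$. The planner can call students in turn and let each test open schools until she finds a high value. The $k$-th student faces at least $m-\lfloor(k-1)/q\rfloor$ open schools. With $\ell$ open schools she earns $\frac34(1-2^{-\ell})$. Summing gives $W^*\ge\frac34-\frac1m$.

Now fix any policy and profile. Let $H_j$ be the number of students who test $j$ and find a high value. Half of all tests find one in expectation, so the total expected cost is $\frac14\sum_j\E H_j$. A student who is not assigned to a school where she found a high value has conditional expected value at most $1/2$. Therefore
\[
nW\le\frac n2+\frac12\sum_j\E\min\{H_j,q\}-\frac14\sum_j\E H_j
=\frac{3n}4-\frac14\sum_j\E|H_j-q| .
\]
It suffices to show that $\E|H_j-q|\ge\sqrt q/7$.

Condition on all messages. Then $H_j$ is a sum of independent indicators, each with mean at most $1/2$, so its variance is at least half its mean. If its mean is at most $q/2$, then $\E|H_j-q|\ge q/2$. Otherwise let $T=H_j-H_j'$, where $H_j'$ is an independent copy, and put $t=\E T^2\ge q/2\ge1/2$. The variable $T$ is a sum of independent symmetric terms in $\{-1,0,1\}$, so $\E T^4\le3t^2+t\le5t^2$. H\"older's inequality gives
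\[
\E|T|\ge\frac{t^{3/2}}{(\E T^4)^{1/2}}\ge\sqrt{q/10}.
\]
Thus $\E|H_j-q|\ge\frac12\E|T|\ge\sqrt q/7$.

(ii) Let each value be $1$ with probability $1/m$ and $1/2$ otherwise, revealed by a free test. Every index is $1$ and $p=1/m$. A student can test and rank all schools at no cost, so in equilibrium she almost surely takes a best school from any nonempty menu. Its expected value is at most $1-\frac12(1-1/m)^m\le7/8$. At most $mq$ students are seated, so $nW\le\frac78mq$.

The planner can run every test. The number $N_j$ of students whose only high value is at $j$ is binomial with mean $\mu\ge n/(em)\ge2q$. Using $x^+\le(x+d)^2/(4d)$ with $d=\mu-q$,
\[
\E(q-N_j)^+\le\frac{\Var N_j}{4(\mu-q)}\le\frac12 .
\]
Seating only such students gives $nW^*\ge m(q-\frac12)\ge\frac{15}{16}mq$. Hence $n(W^*-W)\ge mq/16=q/(16p)$.
\end{proof}

The proof of (i) does not use serial dictatorship. A loss of order $1/\sqrt q$ arises in that market, for large $m$, under any assignment rule that requires students to finish searching before their findings are pooled.

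\subsection{Heterogeneous Priors}

Inequality \eqref{eq:guarantee} does not require alignment. Without alignment, however, $\Phi$ need not bound the first-best, because a planner can sort students by comparative advantage. Serial dictatorship may fail to do this even when preferences are known. We show that, with finitely many types, transparency leaves no further distortion in the limit.

Consider a sequence of markets with finitely many student types $\tau$ and finitely many school classes $h$. The population share of type $\tau$ converges to $f_\tau>0$. The expected capacity of class $h$, divided by $n$, converges to $k_h>0$. A student of type $\tau$ has the fixed index $\sigma_{\tau h}$ at every school in class $h$. For each type, these indices are distinct and nonzero. Blocks remain independent across schools.

In the \emph{eating algorithm} of Bogomolnaia and Moulin (2001), time $s$ runs from $0$ to $1$. Type $\tau$ consumes, at rate $f_\tau$, the unexhausted class with its highest positive index, and consumes nothing if there is none. Let $u_\tau(s)$ be that index, or zero. This is the large-market outcome of random serial dictatorship when students know that their values are $\sigma_{\tau h}$ (Che and Kojima, 2010).

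\begin{thm}\label{thm:hetero}
Suppose $p$ is fixed, $\qm/n\to0$, and $\nu\to0$. Along every sequence of equilibria under \textit{Known}, the expected share of students who have type $\tau$ and are assigned to class $h$ converges to the amount of $h$ that $\tau$ consumes in the eating algorithm. The average payoff of type $\tau$, net of search costs, converges to $\int_0^1u_\tau(s)\,ds$.
\end{thm}

\begin{proof}
Let $X^n_{\tau h}(s)$ be the expected share of students who have type $\tau$, have a lottery number below $s$, and are assigned to class $h$. These functions are nondecreasing and $1$-Lipschitz. Every subsequence therefore has a further subsequence along which they converge uniformly, say to $X_{\tau h}$. Put
\[
Z_h(s)=k_h-\sum_\tau X_{\tau h}(s)\ge0,\qquad
u^*_\tau(s)=\max\big(\{0\}\cup\{\sigma_{\tau h}:Z_h(s)>0\}\big).
\]

Let $\pi_i(s)\ge0$ be the best-response payoff of student $i$ with number $s$. Fix $s$, a class $h$ with $Z_h(s)>0$, and $\theta>0$. By the first claim of Lemma~\ref{lm:variance}, the expected number of empty seats in $h$ faced by any student with number $s$ is at least $nZ_h(s)-o(n)$. By \eqref{eq:unsafe}, only $o(n)$ of these are at schools with risk above $\theta$. Since $\qm=o(n)$, the number of schools in $h$ with risk at most $\theta$ tends to infinity, uniformly over students. Apply Lemma~\ref{lm:search} and let $\theta\to0$ to obtain
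\[
\liminf_n\ \min_{i\text{ of type }\tau}\pi_i(s)\ge u^*_\tau(s).
\]

In equilibrium, student $i$ earns $\pi_i(s)$ for almost every $s$. For $s<s'$, Fatou's lemma and Lemma~\ref{lm:upper} give
\begin{align}
f_\tau\int_s^{s'}u^*_\tau
&\le\liminf_n\frac1n\sum_{i\text{ of type }\tau}\int_s^{s'}\pi_i
\le\limsup_n\frac1n\sum_{i\text{ of type }\tau}\int_s^{s'}\pi_i\notag\\
&\le\sum_h\sigma_{\tau h}\big(X_{\tau h}(s')-X_{\tau h}(s)\big).\label{eq:eating}
\end{align}
Hence $\sum_h\sigma_{\tau h}X'_{\tau h}\ge f_\tau u^*_\tau$ almost everywhere. The rates $X'_{\tau h}$ are nonnegative, sum over $h$ to at most $f_\tau$, and vanish once $Z_h$ reaches zero. Because the indices are distinct and nonzero, the rate must be $f_\tau$ at the best unexhausted class with positive index and zero at every other class.

These are the equations of the eating algorithm. They determine $X$ uniquely, by induction over the finitely many exhaustion times. All subsequential limits therefore agree, and $u^*_\tau=u_\tau$. With $s=0$ and $s'=1$, the two ends of \eqref{eq:eating} coincide, which proves the claim about payoffs.
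\end{proof}

\section{Conclusion}

When students share a prior and learn about many large schools separately, disclosing lottery numbers gives nearly all the welfare that a planner could obtain by directing their search. In such markets there is little for a sophisticated disclosure policy to gain. When search matters and schools differ, a policy with few messages has a fixed amount to lose in any symmetric equilibrium. This supports, with fully rational students, the recommendation that Artemov and Pan (2026) drew from their experiment.

The assumptions indicate where pooling may still help. If a student's values at a large group of schools move together, as when she is deciding between an academic and a vocational track, the group can behave like one large school, and our bound does not apply. We have also assumed a common priority order and independent capacity shocks. Whether a comparable guarantee holds with school-specific priority groups, and whether the logarithm in Theorem~\ref{thm:known} can be removed, remain open.

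\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Artemov, G. (2021): ``Assignment Mechanisms: Common Preferences and Information Acquisition,'' \emph{Journal of Economic Theory}, 198, 105370.

Artemov, G., and S. Pan (2026): ``Priority Transparency, Admission Chances, and Information Acquisition in School Choice,'' arXiv:2608.20698.

Bade, S. (2015): ``Serial Dictatorship: The Unique Optimal Allocation Rule When Information Is Endogenous,'' \emph{Theoretical Economics}, 10, 385--410.

Bhalgat, A., D. Chakrabarty, and S. Khanna (2011): ``Social Welfare in One-Sided Matching Markets without Money,'' arXiv:1104.2964.

Bogomolnaia, A., and H. Moulin (2001): ``A New Solution to the Random Assignment Problem,'' \emph{Journal of Economic Theory}, 100, 295--328.

Che, Y.-K., and F. Kojima (2010): ``Asymptotic Equivalence of Probabilistic Serial and Random Priority Mechanisms,'' \emph{Econometrica}, 78, 1625--1672.

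Che, Y.-K., and O. Tercieux (2018): ``Payoff Equivalence of Efficient Mechanisms in Large Matching Markets,'' \emph{Theoretical Economics}, 13, 239--271.

Efron, B., and C. Stein (1981): ``The Jackknife Estimate of Variance,'' \emph{Annals of Statistics}, 9, 586--596.

Hakimov, R., D. K\"ubler, and S. Pan (2023): ``Costly Information Acquisition in Centralized Matching Markets,'' \emph{Quantitative Economics}, 14, 1447--1490.

Immorlica, N., J. Leshno, I. Lo, and B. Lucier (2020): ``Information Acquisition in Matching Markets: The Role of Price Discovery,'' working paper.

Karp, R., U. Vazirani, and V. Vazirani (1990): ``An Optimal Algorithm for On-Line Bipartite Matching,'' \emph{Proceedings of STOC}, 352--358.

Kleinberg, R., B. Waggoner, and E. G. Weyl (2016): ``Descending Price Optimally Coordinates Search,'' arXiv:1603.07682.

Maxey, T. (2024): ``School Choice with Costly Information Acquisition,'' \emph{Games and Economic Behavior}, 143, 248--268.

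Milgrom, P., and R. Weber (1985): ``Distributional Strategies for Games with Incomplete Information,'' \emph{Mathematics of Operations Research}, 10, 619--632.

Naghizadeh, P., and J. Wang (2026): ``The Double-Edged Sword of Information: Revealed versus Hidden Lotteries in School Choice,'' arXiv:2609.34074.

Noda, S. (2022): ``Strategic Experimentation with Random Serial Dictatorship,'' \emph{Games and Economic Behavior}, 133, 115--125.

Steele, J. M. (1986): ``An Efron--Stein Inequality for Nonsymmetric Statistics,'' \emph{Annals of Statistics}, 14, 753--758.

Vijaykumar, S. (2021): ``Stability and Efficiency of Random Serial Dictatorship,'' working paper.

Weitzman, M. (1979): ``Optimal Search for the Best Alternative,'' \emph{Econometrica}, 47, 641--654.

Whittle, P. (1980): ``Multi-Armed Bandits and the Gittins Index,'' \emph{Journal of the Royal Statistical Society, Series B}, 42, 143--149.

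\endgroup
\end{document}
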